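# A Distributed Gradient Method for Network Resource Allocation with Nearly Logarithmic Dependence on Route Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a distributed dual gradient method for the Network Utility Maximization (NUM) problem with strongly concave utilities and positive capacities. The method of Beck, Nedić, Ozdaglar and Teboulle has primal error $O(1/k)$ after $k$ rounds. For fixed optimal path prices, its constant can grow like the square root of the route length. We reduce this growth to a nearly logarithmic one. Suppose the nodes share a bound $\Delta\ge4$ on the number of links in a route. Started from zero prices, our method has primal error $O(R\log\Delta\log\log\Delta/k)$, where $R$ is the norm of the optimal path prices and both norms are weighted by the concavity parameters. The hidden constant is absolute, and each message holds a constant number of reals. We also show that no local method improves the order $R/k$ on all networks. For the accompanying bound on the dual objective, the number of rounds needed for a fixed relative accuracy is optimal up to a factor $O((\log\log\Delta)^2)$.

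## 1 Introduction

In a large communication network, bandwidth has to be divided by rules that use local information and that remain fast as the network grows. The standard model is the *Network Utility Maximization* (NUM) problem [11, 13]. Sources send along fixed routes, and their total utility is to be maximized within the link capacities. In the dual approach each link posts a price, and each source responds to its *path price*, the sum of the prices along its route.

Beck, Nedić, Ozdaglar and Teboulle [1] accelerated this approach using only local stepsizes. Let source $i$ have a $\sigma_i$-strongly concave utility and route $\mathcal L(i)$, let $(\mathbf x^*,\boldsymbol\lambda^*)$ be optimal, and put $\|\mathbf x\|_\sigma^2=\sum_i\sigma_ix_i^2$. Started from zero prices, their method satisfies

$$\|\mathbf x^k-\mathbf x^*\|_\sigma\le\frac{2\|\boldsymbol\lambda^*\|_{\mathbf W}}{k+1},\qquad \|\boldsymbol\lambda^*\|_{\mathbf W}^2=\sum_i\frac{|\mathcal L(i)|}{\sigma_i}\sum_{l\in\mathcal L(i)}(\lambda_l^*)^2. \tag{1.1}$$

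First-order methods cannot improve the order $1/k$ uniformly in the dimension [18]. The constant, however, charges a source for every link it crosses, congested or not. When routes have $\Delta$ links and one bottleneck each, this costs a factor $\sqrt\Delta$.

In this paper we remove almost all of that cost, under the same assumptions on the utilities. If routes have at most $\Delta$ links, where $\Delta\ge 4$ is known, then $k$ rounds of our method from zero prices give

$$\|\mathbf x^k-\mathbf x^*\|_\sigma=O\Big(\frac{\log\Delta\,\log\log\Delta}{k}\Big)R,\qquad R^2=\sum_i\frac1{\sigma_i}\Big(\sum_{l\in\mathcal L(i)}\lambda_l^*\Big)^2. \tag{1.2}$$

We always have $R\le\|\boldsymbol\lambda^*\|_{\mathbf W}\le\sqrt\Delta\,R$, and the second inequality is an equality in the case just described. A source with positive optimal rate has a path price no larger than its left marginal utility. So when all sources are served, $R$ is bounded in terms of their marginal utilities and concavity parameters alone. The quantity $R$ is also the constant of the centralized fast gradient method with a full preconditioning matrix, which solves a network-wide quadratic program at every step. To our knowledge, no distributed method was known to come within a polylogarithmic factor of it for general strongly concave utilities.

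As in [1], we carry out the analysis for the problem

$$\text{(P)}\qquad g_{\rm opt}=\max\{g(\mathbf x):\ \mathbf A\mathbf x\le\mathbf c,\ \mathbf x\in X\}$$

with $g$ strongly concave. We first construct a prox function that dominates the curvature of the dual objective and is of order at most $R^2$ at $\boldsymbol\lambda^*$. This function is not separable, but we show that a local multiplicative iteration solves its prox problem at a linear rate. We then show that, with warm starts, the errors of this iteration are absorbed by negative terms in the analysis of the fast gradient method. For this reason (1.2) contains no logarithm of $k$ or of the network size.

Section 2 states the problem and reviews earlier methods. Section 3 contains the new method, its analysis and its distributed implementation. Section 4 proves lower bounds, and Section 5 concludes.

### 1.1 Notation and Basic Facts

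We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $l_r$ norm, and $\|\mathbf v\|_{\mathbf H}^2=\mathbf v^T\mathbf H\mathbf v$. The dual of $\|\cdot\|_\sigma$ is given by $\|\boldsymbol\pi\|_*^2=\sum_i\pi_i^2/\sigma_i$, and $\boldsymbol\Sigma=\operatorname{diag}(\sigma_i)$. The all-ones vector is $\mathbf e$, and $\mathbf e_l$ is the $l$-th unit vector. Powers, inequalities and the positive part $[\cdot]_+$ act on vectors componentwise.

**Lemma 1.1.**

*(a) For $0<\varepsilon\le1$ and $\tau\ge0$, $\ \frac{\tau^{1+\varepsilon}-1}{1+\varepsilon}-(\tau-1)\ge\frac\varepsilon2(\sqrt\tau-1)^2$.*

*(b) For $\Delta\ge4$ and $\tau\ge\Delta^{-4}$, $\ \tau-1-\ln\tau\le12(\log_2\Delta)(\sqrt\tau-1)^2$.*

*(c) Let $f$ be twice continuously differentiable on the open positive orthant, and let $\gamma\ge1$. Then $\mathbf y\mapsto f(\mathbf y^{1/\gamma})$ is convex if and only if $\nabla^2f(\mathbf v)\succeq(\gamma-1)\operatorname{diag}(\partial_lf(\mathbf v)/v_l)$ for all $\mathbf v>\mathbf 0$.*

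*Proof.* (a) The left side equals $\int_1^\tau(s^\varepsilon-1)\,ds$. For $s\ge1$ we have $s^\varepsilon-1\ge\varepsilon\ln s\ge2\varepsilon(1-s^{-1/2})$, which integrates to $2\varepsilon(\sqrt\tau-1)^2$. For $s\le1$ we have $1-s^\varepsilon\ge\varepsilon(1-s)$, which integrates to $\frac\varepsilon2(1-\tau)^2\ge\frac\varepsilon2(1-\sqrt\tau)^2$.

(b) Put $s=\sqrt\tau$. If $s\ge\frac12$, then $\ln s\ge1-1/s$ bounds the left side by $(1+2/s)(s-1)^2\le5(s-1)^2$. Otherwise the left side is at most $4\ln\Delta\le16(\ln\Delta)(s-1)^2$, and $16\ln2<12$.

(c) With $\mathbf v=\mathbf y^{1/\gamma}$ and $\mathbf J=\operatorname{diag}(dv_l/dy_l)$, the Hessian in $\mathbf y$ is $\mathbf J\big(\nabla^2f-(\gamma-1)\operatorname{diag}(\partial_lf/v_l)\big)\mathbf J$. □

## 2 The Network Utility Maximization Problem

Let $\mathcal S$ be a set of $n$ sources and $\mathcal L$ a set of $m$ links with capacities $c_l>0$. Source $i$ uses the links in $\mathcal L(i)$, and link $l$ is used by the sources in $\mathcal S(l)$. All these sets are nonempty. The routing matrix has $A_{li}=1$ if $l\in\mathcal L(i)$ and $A_{li}=0$ otherwise. The problem is

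$$\text{(N-P)}\qquad\max\Big\{\sum_{i\in\mathcal S}u_i(x_i):\ \mathbf A\mathbf x\le\mathbf c,\ \ 0\le x_i\le M_i\Big\}.$$

**Assumption 1.** *Each $u_i$ is continuous, increasing and $\sigma_i$-strongly concave on $[0,M_i]$, where $M_i,\sigma_i>0$.*

In the general model (P), $\mathbf A$ is a real $m\times n$ matrix without zero rows and $X$ is closed and convex. The function $g$ is continuous on $X$ and strongly concave with parameter 1 in the norm $\|\cdot\|_\sigma$. Problem (N-P) is a special case.

### 2.1 The Dual of (P) and Two Inequalities

**Assumption 2.** *Some point $\mathbf x$ in the relative interior of $X$ satisfies $\mathbf A\mathbf x\le\mathbf c$.*

This holds for (N-P) because $\mathbf c>\mathbf 0$. Define

$$\Lambda(\mathbf x,\boldsymbol\lambda)=g(\mathbf x)-\boldsymbol\lambda^T(\mathbf A\mathbf x-\mathbf c),\qquad q(\boldsymbol\lambda)=\max_{\mathbf x\in X}\Lambda(\mathbf x,\boldsymbol\lambda),$$

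and let $\mathbf x(\boldsymbol\lambda)$ be the unique maximizer. Under Assumption 2 there is $\boldsymbol\lambda^*\ge\mathbf 0$ with $q(\boldsymbol\lambda^*)=g_{\rm opt}$ [19, Theorem 28.2]. We fix any such vector. Then $\mathbf x^*=\mathbf x(\boldsymbol\lambda^*)$ is the solution of (P). The next lemma is a weighted form of [1, Lemma 2.2].

**Lemma 2.1.** *For all $\boldsymbol\lambda,\boldsymbol\eta\ge\mathbf 0$:*

*(a) $q(\boldsymbol\lambda)\le\Lambda(\mathbf x(\boldsymbol\eta),\boldsymbol\lambda)+\frac12\|\mathbf A^T(\boldsymbol\lambda-\boldsymbol\eta)\|_*^2$.*

*(b) $\frac12\|\mathbf x(\boldsymbol\lambda)-\mathbf x^*\|_\sigma^2\le q(\boldsymbol\lambda)-g_{\rm opt}$.*

*Proof.* Strong concavity gives

$$\Lambda(\mathbf x,\boldsymbol\eta)\le q(\boldsymbol\eta)-\tfrac12\|\mathbf x-\mathbf x(\boldsymbol\eta)\|_\sigma^2\qquad\text{for all }\mathbf x\in X. \tag{2.1}$$

With $\mathbf h=\mathbf x-\mathbf x(\boldsymbol\eta)$, it follows that $\Lambda(\mathbf x,\boldsymbol\lambda)\le\Lambda(\mathbf x(\boldsymbol\eta),\boldsymbol\lambda)-(\boldsymbol\lambda-\boldsymbol\eta)^T\mathbf A\mathbf h-\frac12\|\mathbf h\|_\sigma^2$. Maximizing over $\mathbf h$ proves (a). For (b), apply (2.1) at $(\mathbf x^*,\boldsymbol\lambda)$ and use $\Lambda(\mathbf x^*,\boldsymbol\lambda)\ge g_{\rm opt}$. □

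### 2.2 Dual-Based Gradient Methods with a Fixed Scaling

The method of [1] has the following form, where the $\beta_k\in[0,1)$ are Nesterov's coefficients.

> **Weighted Fast Gradient Method**
>
> **Step 0.** Take $\boldsymbol\eta^1=\boldsymbol\lambda^0\ge\mathbf 0$.
>
> **Step k.** ($k\ge1$)
> $$\boldsymbol\lambda^k=\big[\boldsymbol\eta^k+\mathbf W^{-1}(\mathbf A\mathbf x(\boldsymbol\eta^k)-\mathbf c)\big]_+,\qquad\boldsymbol\eta^{k+1}=\boldsymbol\lambda^k+\beta_k(\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}).$$

Here $\mathbf W$ is diagonal with $W_{ll}=\sum_{i\in\mathcal S(l)}|\mathcal L(i)|/\sigma_i$, and $\mathbf x^k=\mathbf x(\boldsymbol\lambda^k)$. With the same scaling, Necoara and Nedelcu [15] proved $O(1/k^2)$ bounds on the infeasibility and the objective error of averaged rates. They also obtained linear convergence when the utilities have Lipschitz derivatives, at a rate that involves Hoffman constants. We make no such smoothness assumption.

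One may replace $\mathbf W$ by any positive definite $\mathbf H\succeq\mathbf A\boldsymbol\Sigma^{-1}\mathbf A^T$ and project in the $\mathbf H$-norm; see Giselsson and Boyd [9]. The constant in (1.1) becomes $\|\boldsymbol\lambda^*\|_{\mathbf H}$, and its infimum over such $\mathbf H$ is $\|\mathbf A^T\boldsymbol\lambda^*\|_*=R$. There are two obstacles to reaching this value: (1) a full matrix $\mathbf H$ makes the projection a global problem, and (2) a diagonal matrix chosen from $\mathbf A$ and $\boldsymbol\Sigma$ can lose a factor $\sqrt\Delta$ (Proposition 4.1).

Nonnegativity of $\mathbf A$ has been used to remove scale parameters in other settings. The closest result we know is due to Diakonikolas, Li, Padmanabhan and Song [7]. They obtain a scale-invariant accelerated rate for nonnegative least squares with nonnegative data, using a randomized method that updates one coordinate at a time. Width-independent distributed methods are known for $\alpha$-fair utilities [14, 5, 3]. They approximate the objective for that family, with logarithmic factors in the problem size. See [6] for recent work on packing and covering linear programs.

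Several ingredients of our method have precedents. The outer iteration is accelerated dual averaging [16, 21]. Squared $l_p$ norms with $p$ near 1 are classical prox functions [2]. Sherman [20] built a prox function from the constraint matrix and minimized it by an inner iteration, and Jambulapati and Tian [10] removed the resulting logarithmic overhead for box-simplex games. Our inner update is of the multiplicative type introduced in [4], for which logarithmic potentials are a standard tool [8]. The square-root map in Lemma 3.2 is a version of the generalized Mazur map [17].

## 3 A Self-Scaling Fast Gradient Method for the Dual

Fix an integer $\Delta\ge4$. The method is built from a matrix $\mathbf B$ with the following properties.

**Assumption 3.** *The matrix $\mathbf B$ is nonnegative and has $m$ rows, none of them zero. Each column has between 1 and $\Delta$ nonzero entries, and $\|\mathbf A^T\mathbf h\|_*\le\|\mathbf B^T\mathbf h\|$ for all $\mathbf h\in\mathbb R^m$.*

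For (N-P) with routes of at most $\Delta$ links we take $\mathbf B=\mathbf A\boldsymbol\Sigma^{-1/2}$, so that equality holds. Other choices appear in Section 3.4. Set

$$\varepsilon=\frac1{12\log_2\Delta},\qquad p=1+3\varepsilon,\qquad N=1+\Big\lceil\frac1\varepsilon\ln\frac{135}{\varepsilon^3}\Big\rceil. \tag{3.1}$$

Then $\varepsilon\le1/24$ and $N=O(\log\Delta\log\log\Delta)$.

### 3.1 The Prox Function and its Properties

For $\mathbf v\in\mathbb R^d$ with $d\le\Delta$, define

$$\hat v_l=\big(v_l^2+\Delta^{-4}\|\mathbf v\|^2\big)^{1/2},\qquad\varphi_r(\mathbf v)=\tfrac12\|\hat{\mathbf v}\|_r^2,\qquad\varphi=\varphi_1+\varphi_p.$$

The term $\varphi_1$ supplies curvature in the direction of the path price. The term $\varphi_p$ makes the inner iteration contract. Using $\hat{\mathbf v}$ in place of $\mathbf v$ allows that iteration to move a price away from zero.

For $\mathbf v\ne\mathbf 0$ we have $\partial_l\varphi_r(\mathbf v)=w_l^{(r)}(\mathbf v)v_l$, where

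$$w_l^{(r)}(\mathbf v)=\|\hat{\mathbf v}\|_r^{2-r}\Big(\hat v_l^{\,r-2}+\Delta^{-4}\sum_j\hat v_j^{\,r-2}\Big). \tag{3.2}$$

Put $w_l=w_l^{(1)}+w_l^{(p)}$. These weights do not change when $\mathbf v$ is scaled, and we set $w_l(\mathbf 0)=w_l(\mathbf e)$.

For a column $j$ of $\mathbf B$, let $\mathbf v^j(\mathbf z)$ have the entries $B_{lj}z_l$, where $l$ runs over the support of that column. Define

$$\psi(\mathbf z)=\sum_j\varphi(\mathbf v^j(\mathbf z)),\qquad\Omega_l(\mathbf z)=\sum_{j:B_{lj}>0}B_{lj}^2\,w_l(\mathbf v^j(\mathbf z)),$$

and let $D(\mathbf y,\mathbf z)=\psi(\mathbf y)-\psi(\mathbf z)-\nabla\psi(\mathbf z)^T(\mathbf y-\mathbf z)$.

**Lemma 3.1.** *The function $\psi$ is convex and continuously differentiable, with $\partial_l\psi(\mathbf z)=\Omega_l(\mathbf z)z_l$. For all $\mathbf y,\mathbf z\ge\mathbf 0$:*

*(a) $\psi(\mathbf z)\le2\|\mathbf B^T\mathbf z\|^2$.*

*(b) $2\|\mathbf B^T\mathbf e_l\|^2\le\Omega_l(\mathbf z)\le2\Delta^4\|\mathbf B^T\mathbf e_l\|^2$.*

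*(c) $\psi(\mathbf y)\le\frac12\sum_l\Omega_l(\mathbf z)y_l^2$, with equality if $\mathbf y=\mathbf z$.*

*(d) $\psi(\mathbf y)\ge\psi(\mathbf z)+\frac1{1+\varepsilon}\sum_l\Omega_l(\mathbf z)z_l^{1-\varepsilon}\big(y_l^{1+\varepsilon}-z_l^{1+\varepsilon}\big)$.*

*(e) $D(\mathbf y,\mathbf z)\ge\frac1{16}\|\mathbf B^T(\mathbf y-\mathbf z)\|^2$.*

*Proof.* Each claim follows by summing a corresponding claim for $\varphi$ over the columns. The function $\varphi_r$ is half the square of a norm and is smooth away from the origin. It is therefore convex and continuously differentiable. Let $\mathbf v\ge\mathbf 0$ be nonzero. We will use

$$\max\{v_l,\ \Delta^{-2}\|\mathbf v\|\}\le\hat v_l\le v_l+\Delta^{-2}\|\mathbf v\|. \tag{3.3}$$

(a) We have $\varphi(\mathbf v)\le\|\hat{\mathbf v}\|_1^2\le(1+1/\Delta)^2\|\mathbf v\|_1^2\le2(\mathbf e^T\mathbf v)^2$.

(b) Let $\omega_l=\|\hat{\mathbf v}\|_1/\hat v_l$. Since $\|\hat{\mathbf v}\|_1\le(\sqrt\Delta+1/\Delta)\|\mathbf v\|\le\Delta\|\mathbf v\|$, we have $1\le\omega_l\le\Delta^3$. By Hölder's inequality, the ratio $\|\hat{\mathbf v}\|_p/\hat v_l$ lies between $\max\{1,\Delta^{-(p-1)}\omega_l\}$ and $\omega_l$. Hence

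$$\omega_l\ge\big(\|\hat{\mathbf v}\|_p/\hat v_l\big)^{2-p}\ge\Delta^{-(p-1)}\omega_l\cdot\omega_l^{-(p-1)}\ge\Delta^{-4(p-1)}\omega_l=\tfrac12\omega_l.$$

Substituting in (3.2) gives

$$\max\{1,\tfrac12w_l^{(1)}\}\le w_l^{(p)}\le w_l^{(1)}\le\Delta^3+1\le\Delta^4, \tag{3.4}$$

and so $2\le w_l\le2\Delta^4$.

(c) Let $r\in\{1,p\}$. In the variables $s_l=v_l^2$, the function $\varphi_r$ equals

$$\tfrac12\Big(\sum_l\big(s_l+\Delta^{-4}\mathbf e^T\mathbf s\big)^{r/2}\Big)^{2/r}.$$

Since $r/2\le1$, this is concave and positively homogeneous of degree one. Its partial derivatives are $w_l^{(r)}/2$. Its tangent plane at any nonzero point therefore passes through the origin and lies above it. This proves the claim, including the case of the convention at $\mathbf v=\mathbf 0$.

(d) In the variables $v_l^p$, each $\hat v_j^{\,p}$ is a weighted $l_{2/p}$ norm. Thus $\varphi_p=\frac12(\sum_j\hat v_j^{\,p})^{2/p}$ is convex in these variables. For $\mathbf v>\mathbf 0$, Lemma 1.1(c) and (3.4) give

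$$\nabla^2\varphi_p\succeq3\varepsilon\operatorname{diag}(w_l^{(p)})\succeq\varepsilon\operatorname{diag}(w_l).$$

Let $\mathbf b$ be the gradient of the convex function $\mathbf v\mapsto\|\hat{\mathbf v}\|_1$. Then $\nabla^2\varphi_1\succeq\mathbf b\mathbf b^T$, and so

$$\nabla^2\varphi(\mathbf v)\succeq\mathbf b\mathbf b^T+\varepsilon\operatorname{diag}(w_l(\mathbf v)). \tag{3.5}$$

By Lemma 1.1(c) again, $\varphi$ is convex in the variables $v_l^{1+\varepsilon}$. Claim (d) is the gradient inequality in those variables. It extends to the boundary of the orthant by continuity.

(e) For $\mathbf v>\mathbf 0$ we have $1-b_l=\alpha_l-\alpha_l'$, where

$$\alpha_l=\frac{\hat v_l-v_l}{\hat v_l}\in[0,1],\qquad 0\le\alpha_l'=\Delta^{-4}v_l\sum_j\frac1{\hat v_j}\le\frac{v_l}{\Delta\|\mathbf v\|}.$$

Since $w_l\ge\omega_l$, (3.3) gives $\alpha_l^2/w_l\le(\hat v_l-v_l)/\|\hat{\mathbf v}\|_1\le\Delta^{-2}$. Using also $w_l\ge2$, we obtain

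$$\sum_l\frac{(1-b_l)^2}{\varepsilon w_l}\le\frac1\varepsilon\Big(\frac1\Delta+\frac1{2\Delta^2}\Big)\le\frac{27\log_2\Delta}{2\Delta}\le7.$$

Write $\mathbf e^T\mathbf h=\mathbf b^T\mathbf h+\sum_l(1-b_l)h_l$. The Cauchy–Schwarz inequality and (3.5) give $(\mathbf e^T\mathbf h)^2\le8\,\mathbf h^T\nabla^2\varphi(\mathbf v)\mathbf h$. Taylor's formula now proves (e) for positive vectors, and continuity extends it to the closed orthant. □

For $\mathbf G\ge\mathbf 0$, the *prox problem* is to minimize $F_{\mathbf G}(\mathbf z)=\psi(\mathbf z)-\mathbf G^T\mathbf z$ over $\mathbf z\ge\mathbf 0$. By (b) and (c) the function $F_{\mathbf G}$ is coercive, so it has a minimizer $\bar{\mathbf z}$. Since $\partial_l\psi$ vanishes when $z_l=0$, the optimality conditions reduce to $\nabla\psi(\bar{\mathbf z})=\mathbf G$. In particular, $\bar{\mathbf z}$ and $\mathbf G$ have the same support.

We define the error and the inner update by

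$$H(\mathbf G,\mathbf z)=F_{\mathbf G}(\mathbf z)-F_{\mathbf G}(\bar{\mathbf z})=D(\mathbf z,\bar{\mathbf z}),\qquad T_{\mathbf G}(\mathbf z)_l=\frac{G_l}{\Omega_l(\mathbf z)}.$$

By (c), $F_{\mathbf G}(T_{\mathbf G}(\mathbf z))\le-\sum_lG_l^2/(2\Omega_l(\mathbf z))$, and therefore

$$F_{\mathbf G}(\mathbf z)-F_{\mathbf G}(T_{\mathbf G}(\mathbf z))\ge\sum_l\frac{(\partial_l\psi(\mathbf z)-G_l)^2}{2\Omega_l(\mathbf z)}. \tag{3.6}$$

The next lemma shows that $D$ behaves like a squared distance.

**Lemma 3.2.** *Let $\Phi(\mathbf z)_l=(z_l\,\partial_l\psi(\mathbf z))^{1/2}$. For all $\mathbf y,\mathbf z\ge\mathbf 0$,*

$$D(\mathbf y,\mathbf z)\ge\frac\varepsilon2\sum_l\partial_l\psi(\mathbf z)\big(\sqrt{y_l}-\sqrt{z_l}\big)^2, \tag{3.7}$$

$$D(\mathbf y,\mathbf z)\le\|\Phi(\mathbf y)-\Phi(\mathbf z)\|^2\le\frac3\varepsilon D(\mathbf y,\mathbf z). \tag{3.8}$$

*Proof.* Inequality (3.7) follows from Lemma 3.1(d) and Lemma 1.1(a) with $\tau=y_l/z_l$. Indices with $z_l=0$ contribute nothing.

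Write $\mathbf Y=\nabla\psi(\mathbf y)$ and $\mathbf Z=\nabla\psi(\mathbf z)$. By the arithmetic–geometric mean inequality,

$$D(\mathbf y,\mathbf z)+D(\mathbf z,\mathbf y)=\sum_l(Y_ly_l+Z_lz_l-Y_lz_l-Z_ly_l)\le\|\Phi(\mathbf y)-\Phi(\mathbf z)\|^2.$$

This proves the first half of (3.8). For the second half, note that $D(\mathbf y,\mathbf z)=H(\mathbf Z,\mathbf y)$. From (3.6) and $(Y_l-Z_l)^2\ge Y_l(\sqrt{Y_l}-\sqrt{Z_l})^2$ we get

$$2D(\mathbf y,\mathbf z)\ge\sum_l\frac{(Y_l-Z_l)^2}{\Omega_l(\mathbf y)}\ge\sum_ly_l\big(\sqrt{Y_l}-\sqrt{Z_l}\big)^2.$$

Moreover, $\Phi(\mathbf y)_l-\Phi(\mathbf z)_l=\sqrt{y_l}(\sqrt{Y_l}-\sqrt{Z_l})+\sqrt{Z_l}(\sqrt{y_l}-\sqrt{z_l})$. With (3.7), the triangle inequality gives

$$\|\Phi(\mathbf y)-\Phi(\mathbf z)\|^2\le\tfrac2\varepsilon(1+\sqrt\varepsilon)^2D(\mathbf y,\mathbf z).$$

Finally, $2(1+\sqrt\varepsilon)^2\le3$ because $\varepsilon\le1/24$. □

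We now show that the inner update converges linearly from every starting point.

**Lemma 3.3.** *For all $\mathbf G,\mathbf y\ge\mathbf 0$ and $j\ge1$,*

$$H(\mathbf G,T_{\mathbf G}^{\,j}(\mathbf y))\le3\varepsilon^{-2}(1-\varepsilon)^{j-1}H(\mathbf G,\mathbf y).$$

*Proof.* Let $I$ be the support of $\mathbf G$. Every value of $T_{\mathbf G}$ has support $I$, and all sums below run over $I$. Put $\mu_l=G_l\bar z_l=\Omega_l(\bar{\mathbf z})\bar z_l^2$, so that $\sum\mu_l=2\psi(\bar{\mathbf z})$. For $\mathbf z$ with support $I$, write $\tau_l=z_l/\bar z_l$ and define

$$E(\mathbf z)=\psi(\mathbf z)-\psi(\bar{\mathbf z})-\sum\mu_l\ln\tau_l=H(\mathbf G,\mathbf z)+\sum\mu_l(\tau_l-1-\ln\tau_l).$$

Thus $E(\mathbf z)\ge H(\mathbf G,\mathbf z)$. We claim that $\mathbf z^+=T_{\mathbf G}(\mathbf z)$ satisfies

$$E(\mathbf z^+)\le(1-\varepsilon)E(\mathbf z). \tag{3.9}$$

Lemma 3.1(c) and the gradient inequality at $\bar{\mathbf z}$ give

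$$2\psi(\mathbf z^+)\le\sum\Omega_l(\mathbf z)(z_l^+)^2=\mathbf G^T\mathbf z^+\le\psi(\mathbf z^+)+\psi(\bar{\mathbf z}).$$

Hence $\psi(\mathbf z^+)\le\psi(\bar{\mathbf z})$. Let $\kappa_l=\Omega_l(\mathbf z)/\Omega_l(\bar{\mathbf z})=\bar z_l/z_l^+$. Applying $\ln s\le s-1$ to $s=\kappa_l\tau_l^{1-\varepsilon}$, we obtain

$$E(\mathbf z^+)\le\sum\mu_l\ln\kappa_l\le-(1-\varepsilon)\sum\mu_l\ln\tau_l+\sum\mu_l\kappa_l\tau_l^{1-\varepsilon}-2\psi(\bar{\mathbf z}).$$

By Lemma 3.1(d) with $\bar{\mathbf z}$ in the role of $\mathbf y$,

$$\sum\mu_l\kappa_l\tau_l^{1-\varepsilon}=\sum\Omega_l(\mathbf z)z_l^{1-\varepsilon}\bar z_l^{1+\varepsilon}\le(1+\varepsilon)\psi(\bar{\mathbf z})+(1-\varepsilon)\psi(\mathbf z).$$

The last two displays prove (3.9).

It remains to bound $E$ at the first iterate $\mathbf z=T_{\mathbf G}(\mathbf y)$. There $\tau_l=\Omega_l(\bar{\mathbf z})/\Omega_l(\mathbf y)\ge\Delta^{-4}$ by Lemma 3.1(b). Using Lemma 1.1(b), then (3.7), then (3.6), we find

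$$E(\mathbf z)\le H(\mathbf G,\mathbf z)+\frac1\varepsilon\sum\mu_l(\sqrt{\tau_l}-1)^2\le\Big(1+\frac2{\varepsilon^2}\Big)H(\mathbf G,\mathbf z)\le\frac3{\varepsilon^2}H(\mathbf G,\mathbf y).\qquad\square$$

### 3.2 The Method

> **Self-Scaling Fast Gradient Method**
>
> **Step 0.** Take $\boldsymbol\lambda^0=\mathbf z^0=\mathbf G^0=\mathbf 0$. Let $a_t=t/64$, $S_0=0$ and $S_t=a_1+\dots+a_t$.
>
> **Step t.** ($t\ge1$)
> $$\boldsymbol\eta^t=(S_{t-1}\boldsymbol\lambda^{t-1}+a_t\mathbf z^{t-1})/S_t, \tag{3.10}$$
> $$\mathbf G^t=\mathbf G^{t-1}+a_t\big(\mathbf A\mathbf x(\boldsymbol\eta^t)-\mathbf c\big), \tag{3.11}$$
> $$\mathbf z^t=T^{\,N}_{[\mathbf G^t]_+}(\mathbf z^{t-1}), \tag{3.12}$$
> $$\boldsymbol\lambda^t=(S_{t-1}\boldsymbol\lambda^{t-1}+a_t\mathbf z^t)/S_t. \tag{3.13}$$

The number $N$ of inner updates does not grow with $t$. The following lemma shows that their errors nevertheless do not accumulate.

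**Lemma 3.4.** *For all $K\ge1$ and $\mathbf u\ge\mathbf 0$,*

$$\sum_{t=1}^K(\mathbf G^t-\mathbf G^{t-1})^T(\mathbf u-\mathbf z^t)\le\psi(\mathbf u)-\frac1{64}\sum_{t=1}^K\|\mathbf B^T(\mathbf z^t-\mathbf z^{t-1})\|^2.$$

*Proof.* Let $\bar{\mathbf z}^t$ solve the prox problem for $[\mathbf G^t]_+$. Put $e_t=D(\mathbf z^t,\bar{\mathbf z}^t)$ and $f_t=D(\mathbf z^t,\bar{\mathbf z}^{t-1})$, so that $e_0=0$. Apply (3.8) and the triangle inequality along the chain $\mathbf z^{t-1},\bar{\mathbf z}^{t-1},\mathbf z^t,\bar{\mathbf z}^t$. This gives

$$D(\mathbf z^{t-1},\bar{\mathbf z}^t)\le\frac9\varepsilon(e_{t-1}+f_t+e_t).$$

By (3.1), $27\varepsilon^{-3}(1-\varepsilon)^{N-1}\le\frac15$, so Lemma 3.3 yields $e_t\le\frac15(e_{t-1}+f_t+e_t)$. Summing over $t\le K$ gives $3\sum e_t\le\sum f_t$. Lemma 3.1(e), used twice at $\bar{\mathbf z}^{t-1}$, gives $\|\mathbf B^T(\mathbf z^t-\mathbf z^{t-1})\|^2\le32(f_t+e_{t-1})$. Therefore

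$$\sum_{t=1}^K(f_t-e_t)\ge\frac12\sum_{t=1}^K(f_t+e_t)\ge\frac1{64}\sum_{t=1}^K\|\mathbf B^T(\mathbf z^t-\mathbf z^{t-1})\|^2. \tag{3.14}$$

Let $\Psi_t=\max_{\mathbf z\ge\mathbf 0}\{[\mathbf G^t]_+^T\mathbf z-\psi(\mathbf z)\}$, so that $\Psi_0=0$. The vector $\mathbf z^t$ is nonnegative and vanishes wherever $G_l^t\le0$. Hence

$$e_t=\psi(\mathbf z^t)-(\mathbf G^t)^T\mathbf z^t+\Psi_t,\qquad f_t\le\psi(\mathbf z^t)-(\mathbf G^{t-1})^T\mathbf z^t+\Psi_{t-1}.$$

Subtracting and summing gives $\sum_t(\mathbf G^t-\mathbf G^{t-1})^T\mathbf z^t\ge\Psi_K+\sum_t(f_t-e_t)$. Since $\Psi_K\ge(\mathbf G^K)^T\mathbf u-\psi(\mathbf u)$, the claim follows from (3.14). □

We can now prove the main result. Let $\tilde{\mathbf x}^K=S_K^{-1}\sum_{t=1}^Ka_t\mathbf x(\boldsymbol\eta^t)$.

**Theorem 3.1.** *Let Assumptions 2 and 3 hold for (P), and put $R=\|\mathbf B^T\boldsymbol\lambda^*\|$. For every $K\ge1$, the self-scaling method satisfies:*

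*(1) $q(\boldsymbol\lambda^K)-g_{\rm opt}\le256R^2/K^2$.*

*(2) $\|\mathbf x(\boldsymbol\lambda^K)-\mathbf x^*\|_\sigma\le23R/K$ and $\|\tilde{\mathbf x}^K-\mathbf x^*\|_\sigma\le23R/K$.*

*(3) $(\mathbf A\tilde{\mathbf x}^K-\mathbf c)_l\le1024\,R\,\|\mathbf B^T\mathbf e_l\|/K^2$ for every $l$.*

*(4) $0\le g(\tilde{\mathbf x}^K)-g_{\rm opt}\le1024R^2/K^2$.*

*Proof.* We have $\boldsymbol\lambda^t-\boldsymbol\eta^t=(a_t/S_t)(\mathbf z^t-\mathbf z^{t-1})$ and $a_t^2/(2S_t)\le1/64$. The function $\Lambda(\mathbf x,\cdot)$ is affine and bounded above by $q$. Hence Lemma 2.1(a) and Assumption 3 give

$$S_tq(\boldsymbol\lambda^t)\le S_{t-1}q(\boldsymbol\lambda^{t-1})+a_t\Lambda(\mathbf x(\boldsymbol\eta^t),\mathbf z^t)+\tfrac1{64}\|\mathbf B^T(\mathbf z^t-\mathbf z^{t-1})\|^2.$$

For any $\mathbf u\ge\mathbf 0$, (3.11) gives

$$a_t\Lambda(\mathbf x(\boldsymbol\eta^t),\mathbf z^t)=a_t\Lambda(\mathbf x(\boldsymbol\eta^t),\mathbf u)+(\mathbf G^t-\mathbf G^{t-1})^T(\mathbf u-\mathbf z^t).$$

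Sum over $t$, and apply Lemma 3.4, the concavity of $g$ and Lemma 3.1(a). Since $S_K\ge K^2/128$, we obtain

$$q(\boldsymbol\lambda^K)-\Lambda(\tilde{\mathbf x}^K,\mathbf u)\le\frac{\psi(\mathbf u)}{S_K}\le\frac{256\|\mathbf B^T\mathbf u\|^2}{K^2}. \tag{3.15}$$

By (2.1), $\Lambda(\tilde{\mathbf x}^K,\boldsymbol\lambda^*)\le g_{\rm opt}-\frac12\|\tilde{\mathbf x}^K-\mathbf x^*\|_\sigma^2$, and by weak duality $q(\boldsymbol\lambda^K)\ge g_{\rm opt}$. Taking $\mathbf u=\boldsymbol\lambda^*$ thus proves (1) and the second bound in (2), because $\sqrt{512}<23$. The first bound in (2) follows from (1) and Lemma 2.1(b).

Next take $\mathbf u=\boldsymbol\lambda^*+\theta\boldsymbol\nu$ with $\boldsymbol\nu\ge\mathbf 0$ and $\theta>0$. Then (3.15) gives $\theta\boldsymbol\nu^T(\mathbf A\tilde{\mathbf x}^K-\mathbf c)\le256(R+\theta\|\mathbf B^T\boldsymbol\nu\|)^2/K^2$. Dividing by $\theta$ and taking the infimum over $\theta$, we get

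$$\boldsymbol\nu^T(\mathbf A\tilde{\mathbf x}^K-\mathbf c)\le1024\,R\,\|\mathbf B^T\boldsymbol\nu\|/K^2.$$

The choice $\boldsymbol\nu=\mathbf e_l$ proves (3). The choice $\boldsymbol\nu=\boldsymbol\lambda^*$, together with $\Lambda(\tilde{\mathbf x}^K,\boldsymbol\lambda^*)\le g_{\rm opt}$, proves the upper bound in (4). The lower bound in (4) follows from (3.15) with $\mathbf u=\mathbf 0$. □

### 3.3 A Distributed Implementation for NUM

In one *round*, each link sends a message to each of its sources, and then each source sends a message to each of its links. For $\mathbf B=\mathbf A\boldsymbol\Sigma^{-1/2}$, scale invariance of the weights gives

$$\Omega_l(\mathbf z)=\sum_{i\in\mathcal S(l)}\frac{w_l(\mathbf z_{\mathcal L(i)})}{\sigma_i},$$

where $\mathbf z_{\mathcal L(i)}$ is the restriction of $\mathbf z$ to the route of $i$. This is $W_{ll}$ with $|\mathcal L(i)|$ replaced by a weight that is small when link $l$ carries a large share of the path price. Bottlenecks therefore take long steps.

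> **Self-Scaling Dual-Based Method for NUM**
>
> **Initialization.** Each source $i$ sends $\sigma_i$ to its links. Each link sets $\lambda_l=z_l=G_l=0$.
>
> **Step t.** For $t\ge1$:
>
> **(A) Source-Rate Update.** Each link forms $\eta_l$ by (3.10). Source $i$ chooses the $x_i\in[0,M_i]$ that maximizes $u_i(x_i)-x_i\sum_{l\in\mathcal L(i)}\eta_l$.
>
> **(B) Backlog Update.** $G_l\leftarrow G_l+a_t\big(\sum_{i\in\mathcal S(l)}x_i-c_l\big)$.
>
> **(C) Scaling Update,** repeated $N$ times:
>
> (C.1) Source $i$ receives $\rho_i=\sum_{l\in\mathcal L(i)}z_l^2$ and returns it to its links.
>
> (C.2) Let $\hat v_{il}=(z_l^2+\Delta^{-4}\rho_i)^{1/2}$, or $\hat v_{il}=1$ if $\rho_i=0$. Source $i$ receives the sums of $\hat v_{il}$, $\hat v_{il}^{\,p}$, $\hat v_{il}^{-1}$ and $\hat v_{il}^{\,p-2}$ along its route, and returns them together with $\rho_i$.
>
> (C.3) Link $l$ evaluates $\Omega_l(\mathbf z)$ from (3.2) and sets $z_l\leftarrow[G_l]_+/\Omega_l(\mathbf z)$.
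>
> **(D) Link-Price Update.** Each link updates $\lambda_l$ by (3.13).

Every message holds at most five numbers, and a source needs only sums along its route. The utilities enter through the same best response as in [1]. Unlike in [1], what a link adds to a route sum in (C.2) depends on a number sent by that source.

**Corollary 3.1.** *Consider (N-P) under Assumption 1, with routes of at most $\Delta$ links, and let $R$ be as in (1.2). After $k\ge2N+2$ rounds, the links hold prices $\boldsymbol\lambda\ge\mathbf 0$ and the sources hold rates $\mathbf x=\mathbf x(\boldsymbol\lambda)$ with*

$$\|\mathbf x-\mathbf x^*\|_\sigma\le\frac{92(N+1)R}{k},\qquad q(\boldsymbol\lambda)-g_{\rm opt}\le\Big(\frac{64(N+1)R}{k}\Big)^2.$$

*Proof.* Each step takes $2N+1$ rounds, and one more round announces $\boldsymbol\lambda^K$ to the sources. Apply Theorem 3.1 with $K=\lfloor k/(2N+2)\rfloor\ge k/(4N+4)$. □

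For smaller $k$ the initial prices already satisfy these bounds, since Lemma 2.1(a) gives $q(\mathbf 0)-g_{\rm opt}\le R^2/2$. This proves (1.2).

### 3.4 Longer Routes, General Matrices and Warm Starts

The method remains valid if the agreed value of $\Delta$ is too small. Cut route $i$ into $n_i=\lceil|\mathcal L(i)|/\Delta\rceil$ segments of at most $\Delta$ links. Give $\mathbf B$ one column per segment, with entries $\sqrt{n_i/\sigma_i}$, and perform (C) for each segment. Assumption 3 holds by the Cauchy–Schwarz inequality, and $R^2\le\sum_in_i(\mathbf A^T\boldsymbol\lambda^*)_i^2/\sigma_i$.

Now let $\mathbf A$ be any matrix with at most $\Delta$ nonzeros per column, and discard zero columns of $\mathbf B$ where they arise. If $\mathbf A\ge0$, the choice $\mathbf B=\mathbf A\boldsymbol\Sigma^{-1/2}$ gives $R=\|\mathbf A^T\boldsymbol\lambda^*\|_*$. If $\mathbf A$ has entries of both signs, place $\sqrt2[\mathbf A]_+\boldsymbol\Sigma^{-1/2}$ and $\sqrt2[-\mathbf A]_+\boldsymbol\Sigma^{-1/2}$ side by side. Then $R\le\sqrt2\,\||\mathbf A|^T\boldsymbol\lambda^*\|_*$, where $|\mathbf A|$ is the entrywise absolute value.

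Finally, [1] allows any start $\boldsymbol\lambda^0\ge\mathbf 0$, and we can do the same in the setting of Corollary 3.1. Let $\boldsymbol\pi^0=\mathbf A^T\boldsymbol\lambda^0$, and define a diagonal matrix $\mathbf V$ and vectors $\mathbf d^t$ by

$$V_{ll}=\sum_{i\in\mathcal S(l)}\frac2{\sigma_i}\min\Big\{|\mathcal L(i)|,\frac{\pi_i^0}{\lambda_l^0}\Big\},\qquad d_l^t=\min\Big\{\lambda_l^0,\frac{[-G_l^t]_+}{V_{ll}}\Big\}.$$

Here $\pi_i^0/\lambda_l^0=\infty$ when $\lambda_l^0=0$. Keep $\mathbf z^0=\mathbf G^0=\mathbf 0$ and take $a_t=t/66$. In (3.10) and (3.13), replace each $\mathbf z^s$ by $\mathbf y^s=\boldsymbol\lambda^0+\mathbf z^s-\mathbf d^s\ge\mathbf 0$.

**Proposition 3.1.** *The modified method satisfies $\|\mathbf x(\boldsymbol\lambda^K)-\mathbf x^*\|_\sigma\le23R_0/K$, where*

$$R_0^2\le\min\Big\{\|\boldsymbol\lambda^0-\boldsymbol\lambda^*\|_{\mathbf W}^2,\ \ R^2+\tfrac12\|\boldsymbol\pi^0\|_*^2\Big\}.$$

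*Proof.* Along each route, the reciprocals of the minima in $V_{ll}$ sum to at most 2. The Cauchy–Schwarz inequality thus gives $\|\mathbf B^T\mathbf h\|\le\|\mathbf h\|_{\mathbf V}$ for all $\mathbf h$.

The vector $\mathbf d^t$ minimizes $(\mathbf G^t)^T\mathbf d+\frac12\|\mathbf d\|_{\mathbf V}^2$ over $\mathbf 0\le\mathbf d\le\boldsymbol\lambda^0$. Call the minimum $\Theta_t$. Then $\Theta_0=0$, and strong convexity gives

$$\Theta_t\ge\Theta_{t-1}+(\mathbf G^t-\mathbf G^{t-1})^T\mathbf d^t+\tfrac12\|\mathbf d^t-\mathbf d^{t-1}\|_{\mathbf V}^2.$$

Let $\mathbf u^\pm=[\pm(\boldsymbol\lambda^*-\boldsymbol\lambda^0)]_+$ and $R_0^2=\|\mathbf B^T\mathbf u^+\|^2+\frac14\|\mathbf u^-\|_{\mathbf V}^2$. Sum the last display over $t$, bound $\Theta_K$ by the value at $\mathbf d=\mathbf u^-$, and add Lemma 3.4 with $\mathbf u=\mathbf u^+$. Using Lemma 3.1(a) and $\frac1{64}\|\mathbf a\|^2+\frac12\|\mathbf b\|^2\ge\frac1{66}\|\mathbf a-\mathbf b\|^2$, we obtain

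$$\sum_{t=1}^K(\mathbf G^t-\mathbf G^{t-1})^T(\boldsymbol\lambda^*-\mathbf y^t)\le2R_0^2-\frac1{66}\sum_{t=1}^K\|\mathbf B^T(\mathbf y^t-\mathbf y^{t-1})\|^2.$$

The derivation of (3.15), with $\mathbf y^t$ in place of $\mathbf z^t$, now gives $q(\boldsymbol\lambda^K)-g_{\rm opt}\le2R_0^2/S_K\le264R_0^2/K^2$. Lemma 2.1(b) and $\sqrt{528}<23$ give the rate.

The first bound on $R_0$ follows from $\mathbf B\mathbf B^T\preceq\mathbf W$ and $\mathbf V\preceq2\mathbf W$, since $\mathbf u^+$ and $\mathbf u^-$ have disjoint supports. The second follows from $\mathbf u^+\le\boldsymbol\lambda^*$ and $\|\mathbf u^-\|_{\mathbf V}^2\le\|\boldsymbol\lambda^0\|_{\mathbf V}^2\le2\|\boldsymbol\pi^0\|_*^2$. □

## 4 Lower Bounds

Throughout this section $R$ is as in (1.2). We first show that the factor $\sqrt\Delta$ in (1.1) reflects the actual behavior of that method, for every admissible diagonal scaling.

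**Proposition 4.1.** *Consider one source with utility $2x-x^2/2$ on $[0,2]$ and a route of $\Delta$ links. For every diagonal $\mathbf W\succeq\mathbf A\boldsymbol\Sigma^{-1}\mathbf A^T$ there are capacities such that $R=1$ and the weighted method of Section 2.2, started at zero, has $|x^k-x^*|\ge1/2$ whenever $k(k+1)\le\Delta$.*

*Proof.* Testing $\mathbf W\succeq\mathbf e\mathbf e^T$ on the vector $\mathbf W^{-1}\mathbf e$ gives $\sum_l1/W_{ll}\le1$. So some link $l$ has $W_{ll}\ge\Delta$. Give it capacity 1, and give the others capacity 2. Then $x^*=1$ and $R=1$, and the other prices stay at zero.

The increments $\delta_k=\lambda_l^k-\lambda_l^{k-1}$, with $\delta_0=0$, satisfy $\delta_k\le[\delta_{k-1}]_++1/\Delta$. Hence $\lambda_l^k\le k(k+1)/(2\Delta)\le1/2$, and $x^k=2-\lambda_l^k\ge3/2$. □

On these instances our method reaches any fixed accuracy in $O(\log\Delta\log\log\Delta)$ rounds.

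Call a deterministic method *local* if every source and link starts with only its own data, its identifier, its list of neighbors and $\Delta$. Messages may have any length. The usual chain argument shows that the order $R/k$ is best possible for such methods.

**Proposition 4.2.** *For every local method and every $k\ge1$, there is an instance of (N-P) satisfying Assumption 1, with routes of at most two links, on which the rates after $k$ rounds satisfy $\|\mathbf x-\mathbf x^*\|_\sigma\ge R/(15k)>0$.*

*Proof.* Take $n=2k$ sources and $n$ links. Source $i<n$ uses links $i$ and $i+1$, and source $n$ uses link $n$. Let $\sigma_i=1/n$ and

$$u_i(x)=(|\mathcal L(i)|+1/n)x-x^2/(2n)\quad\text{on }[0,2].$$

Let $c_1=1+s/2$ with $s=\pm1$, and $c_l=2$ for $l>1$. The vectors

$$x_i^*=1+(-1)^{i-1}\frac s2,\qquad\lambda_l^*=1+(-1)^l\,\frac{s(n-l+1)}{2n}>0$$

make every constraint tight and satisfy $u_i'(x_i^*)=(\mathbf A^T\boldsymbol\lambda^*)_i$, so they are optimal. Each path price is at most $5/2$, which gives $R\le5k$.

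After $k$ rounds, the rates of the sources $i>k$ do not depend on $s$. The two possible optimal rates of each such source differ by 1. The average of $\|\mathbf x-\mathbf x^*\|_\sigma^2$ over the two signs is therefore at least $k/(4n)=1/8$, and $8^{-1/2}\ge R/(15k)$. □

For the dependence on $\Delta$ we use a theorem of Kuhn, Moscibroda and Wattenhofer [12]. Fix $C\ge1$, and consider a randomized synchronous message-passing algorithm with messages of unbounded length. If it finds a matching of expected size at least $1/C$ times the maximum in every graph of maximum degree at most $\Delta$, then it needs $\Omega(\log\Delta/\log\log\Delta)$ rounds.

**Proposition 4.3.** *Suppose that a local method returns after $k$ rounds prices $\boldsymbol\lambda\ge\mathbf 0$ with $q(\boldsymbol\lambda)-g_{\rm opt}\le R^2/4$, on every instance of (N-P) that satisfies Assumption 1 and has routes of at most $\Delta$ links. Then $k=\Omega(\log\Delta/\log\log\Delta)$.*

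*Proof.* Take a graph with maximum degree at most $\Delta$, no isolated vertices and matching number $\mu$. Let its vertices be sources with utility $x-x^2/2$ on $[0,1]$. Let its edges be links of capacity 1, each used by its two endpoints. If each link is simulated by one of its endpoints, a round of the method costs two rounds in the graph.

With $\boldsymbol\pi=\mathbf A^T\boldsymbol\lambda$, we have $x_i(\boldsymbol\lambda)=[1-\pi_i]_+$ and

$$q(\mathbf 0)-q(\boldsymbol\lambda)=\frac12\sum_i\big(1-[1-\pi_i]_+^2-\pi_i\big)\le\sum_i\Big(\frac{\pi_i}2-[\pi_i-1]_+\Big). \tag{4.1}$$

No optimal path price $\pi_i^*$ exceeds 1. Otherwise $x_i^*=0$ and some edge $ij$ has a positive price. That edge is then tight, which forces $x_j^*=1$ and $\pi_j^*=0$, a contradiction.

Hence $\pi_i^*=1-x_i^*$ for all $i$, and $q(\mathbf 0)-g_{\rm opt}=R^2/2$. Every edge satisfies $\pi_i^*+\pi_j^*\ge1$, so $R^2\ge\mu/2$. At the returned prices, the left side of (4.1) is therefore at least $R^2/4\ge\mu/8$.

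For an edge $l=ij$, put $\xi_l=\lambda_l/\max\{1,\pi_i,\pi_j\}$. These numbers sum to at most 1 at each vertex. Charging $\lambda_l-\xi_l$ to the endpoint with the larger path price gives $\sum_l(\lambda_l-\xi_l)\le\sum_i[\pi_i-1]_+$. Since $\sum_l\lambda_l=\frac12\sum_i\pi_i$, (4.1) yields $\sum_l\xi_l\ge\mu/8$.

Mark each edge independently with probability $\xi_l/4$, and keep the marked edges that meet no other marked edge. Edge $l$ is kept with probability at least $\xi_l/8$. This produces a matching of expected size at least $\mu/64$ in $2k+O(1)$ rounds, and the cited theorem applies. □

By Corollary 3.1, our method meets the hypothesis of Proposition 4.3 with $k=128(N+1)$. The upper and lower bounds thus differ by a factor $O((\log\log\Delta)^2)$.

## 5 Conclusion

For NUM with strongly concave utilities, we have given a distributed $O(1/k)$ method whose constant is the weighted norm of the optimal path prices. The overhead is $O(\log\Delta\log\log\Delta)$ for routes of at most $\Delta$ links, in place of the worst-case factor $\sqrt\Delta$ of [1].

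The gain is asymptotic in $\Delta$. Our absolute constants are large, so (1.1) remains the smaller bound for routes of everyday length, and also when prices are spread evenly along the routes. The lower bound in $\Delta$ concerns the dual objective, and we have not proved a corresponding one for the primal distance.
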